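# Control without exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that always takes the action favored by its data can lock onto a poor policy. Learning controllers with general guarantees therefore add random actions or optimistic bonuses. We prove that interpolating the data can replace these devices. We study a deterministic controller that stores its experience, interpolates it with the Hilbert kernel, and acts greedily. The system is an unknown finite-horizon Markov decision process with continuous states, finitely many actions, and reward noise that is unbounded below. If the transition densities are bounded above and below, the controller is almost surely asymptotically optimal, with no bandwidth, step size or exploration rate. If each prediction is restricted to a neighborhood holding about $\sqrt n$ of the $n$ stored points, no coverage assumption is needed: the controller finds every reachable region and learns the optimal action values there. In both cases the exploration comes from the spikes that interpolation creates around noisy data. We also prove that the $1/\ln n$ variance law of the Hilbert kernel, known for independent samples, is the sharp worst case over all designs.

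**Keywords:** Statistically Consistent Interpolation, Hilbert Kernel, Reinforcement Learning

Mitra and Sire [1] have proposed replacing trained networks by direct interpolation of data. Their tool is the Hilbert kernel estimator of Devroye, Györfi and Krzyżak [2], a parameter-free case of Shepard's inverse distance weighting [3]. For independent samples, they showed that its excess risk at $x$ is asymptotic to $\sigma^2(x)/\ln n$. They also placed the estimator in a feedback loop, stabilized two unrelated nonlinear systems numerically, and suggested that the scheme is a universal controller. The theory in [1,2,4] does not cover this use, because a controller chooses its own data.

The obstacle is classical [5]. An action that looks poor is not tried, so its estimate is never corrected. Nonparametric guarantees use forced randomization [6] or optimism [7], or assume that the data already cover all states and actions [8,9]. Greedy rules do succeed in linear bandits with diverse contexts [10,11]. However, Slivkins, Xu and Zuo [12] show that greedy least squares fails on almost all Lipschitz contextual bandits in their finite model, and observe that success appears to require parametric structure. Exploration as a by-product of fitting has been reported for deep Q-learning [13] and for regularized reward models [14].

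Here we prove that Hilbert interpolation supplies enough exploration for optimal multi-stage control. We first describe the results and their mechanism. Precise statements follow in Methods, and complete proofs are in the Appendix.

## Results and discussion

### Greedy control with the Hilbert kernel

Given a table of records $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, the Hilbert estimate is

$$
\hat f(x)=\sum_i w_i(x)y_i,\qquad w_i(x)=\frac{\|x-x_i\|^{-d}}{D(x)},\qquad D(x)=\sum_i\|x-x_i\|^{-d}. \tag{1}
$$

The controller keeps one table for each stage and action, and takes the action with the largest estimate at the current state. It then stores that state, labeled by the observed reward plus the largest estimate at the next state. Records are never revised.

This is a finite-action, value-based counterpart of the predictive controller of [1]. The labels are those of Q-learning [15], and inverse distance value tables also appear in episodic control [16], where exploration is added separately. We obtain the following results.

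- **Optimality with no parameters (Theorem 5).** If the transition densities are bounded above and below, the average regret tends to zero almost surely, from any initial records. Mean rewards need only be continuous.

- **Optimality with no coverage (Theorem 6).** Apply Eq. (1) only within the smallest dyadic cube around $x$ that holds at least about $\sqrt n$ records. Then the lower bound on the densities can be dropped. This includes systems whose best states are reached only by a long sequence of apparently poor actions.

- **Exploration (Theorem 3).** Under either rule, a region that is accessible in $t^{1-o(1)}$ of the first $t$ rounds sees every action $t^{1-o(1)}$ times. This property passes from each stage to the next.

- **Arbitrary designs (Theorems 1 and 2).** For *any* $n$ points in the unit cube,
$$
\int\sum_i w_i^2(x)\,dx\le\frac{1+o(1)}{\ln n}.
$$
Independent uniform points attain this bound. The noise also averages out when each point is chosen after seeing all earlier labels.

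### The role of overfitting

Interpolation matters here. Consider one stage, uniform states, and two actions with means $0$ and $1$ and standard Gaussian noise. Start each table with one trial. Replace Eq. (1) by any rule that reproduces a single label as a constant and is almost surely uniformly consistent for independent data.

If the worse action is used forever, its estimates have a finite infimum. With positive probability, the independent first label of the better action lies below that infimum. The better action is then never used again.

The Hilbert estimator escapes because it fits every unlucky label. Near such a label the favored action looks poor, and another action is tried. These spikes also cause the failure of pointwise almost sure convergence discussed in [1,2]. Heuristically, the $w^{-2}$ weight distribution proposed in [1] makes an error of size $\Delta$ occur with probability of order $1/(\Delta\ln n)$. This resembles the inverse gap weighting that bandit algorithms impose by design [17].

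Some assumption on the noise is necessary. Take $d=1$, means $0$ and $x-1/2$, and noise bounded by $1/10$. If the second action is first tried at $x<1/4$, it is never tried again.

### Nucleation of the optimal policy

For the unrestricted estimator, exploration does not finish the argument. Distant records have total weight of order $t$. A rarely used action can therefore remain undervalued in a region where it is best.

We show that this state is only metastable. Eventually a rare cluster of visits creates a tiny cube, $2W$ cells across, in which the best action has many records. At the boundary of this cube those records have weight of order $t\ln W$, because the integral of $\|x\|^{-d}$ diverges logarithmically. For large $W$ they outweigh the distant records. The cube then gains a layer of cells whenever time doubles, until it has macroscopic size. The picture is that of a critical droplet in bootstrap percolation [18].

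## Conclusion

A controller made only of stored data and an interpolation formula is asymptotically optimal for a broad class of unknown nonlinear systems. Fitting the noise, which is merely harmless in regression, is what makes this controller explore.

The guarantee is asymptotic and convergence is slow. If some action is strictly suboptimal on a reachable open set, Theorem 3 forces cumulative regret $t^{1-o(1)}$, so tuned exploration remains more efficient. We do not treat continuous actions or the particular optimizer used in [1]. We also make no optimality claim for the unrestricted estimator without coverage.

## Methods

### Definitions, assumptions, and setup of the control problem

**Notation and estimators.** Let $\Omega=[0,1)^d$. We write $|S|$ for Lebesgue measure, $V_d$ for the volume of the unit ball, and $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, with $q<\infty$ throughout.

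The *full* estimator is Eq. (1). For a table of $n$ records, let $\kappa$ be the largest power of two not exceeding $\sqrt n$. Let $I(x)$ be the smallest dyadic subcube of $\Omega$ containing $x$ and at least $\kappa$ records. The *local* estimator applies Eq. (1) to the records in $I(x)$. For the full estimator we put $I(x)=\Omega$. At a record location, both return its label.

**System.** Each episode $t=1,2,\dots$ has stages $h=1,\dots,H$. In state $X_{t,h}\in\Omega$, the controller selects one of $K\ge2$ actions, $a_{t,h}$. Given the past, the reward $R_{t,h}$ and the next state are independent, with laws depending only on the stage, state and action. The mean reward is $r_h(x,a)$ and the transition density is $p_h(\cdot|x,a)$. Set $V^*_{H+1}=0$ and

$$
Q_h^*(x,a)=r_h(x,a)+\int V^*_{h+1}(y)p_h(y|x,a)\,dy,\qquad V_h^*=\max_aQ_h^*(\cdot,a).
$$

The regret is

$$
\mathrm{Reg}(t)=\sum_{s\le t}\Big(V_1^*(X_{s,1})-\sum_hR_{s,h}\Big).
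$$

**Controller.** Each table $(h,a)$ starts with one arbitrary record located in $\Omega$. Let $\hat Q_{h,t}(\cdot,a)$ be its estimate at the start of episode $t$. Put $\hat V_{h,t}=\max_a\hat Q_{h,t}(\cdot,a)$ and $\hat V_{H+1,t}=0$. The controller takes the first action maximizing $\hat Q_{h,t}(X_{t,h},\cdot)$. After the episode, it appends to table $(h,a_{t,h})$ the record

$$
\big(X_{t,h},\ R_{t,h}+\hat V_{h+1,t}(X_{t,h+1})\big).
$$

**Assumptions.** The following conditions are always in force. Their constants are unknown to the controller.

- $C_{\rm Cont}$: the functions $r_h(\cdot,a)$ and $x\mapsto\int g(y)p_h(y|x,a)\,dy$ are continuous on $\bar\Omega$, for every continuous $g$ on $\bar\Omega$.
- $C_{\rm Noise}$: each absolute moment of the reward is bounded uniformly in $(h,x,a)$, and $\inf_{h,x,a}\mathbb P(R<-M)>0$ for every $M$.
- $C_{\rm Dens}$: the transition densities, and the density of $X_{t,1}$ given the past, are at most $\rho_+$.

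Gaussian reward noise of any fixed positive variance satisfies $C_{\rm Noise}$. Each control theorem uses one further condition.

- $C_{\rm Cover}$: the densities in $C_{\rm Dens}$ are at least $\rho_->0$ on $\Omega$.
- $C_{\rm Open}$: given the past, $X_{t,1}$ has a fixed density $p_0$, and $p_0$ and the maps $(x,y)\mapsto p_h(y|x,a)$ are lower semicontinuous.

Condition $C_{\rm Open}$ allows continuous deterministic dynamics perturbed by uniform noise in an arbitrarily small ball. Under it, the *reachable sets* are the following open subsets of $(0,1)^d$:

$$
\Omega_1=\{p_0>0\},\qquad \Omega_{h+1}=\{y:\ p_h(y|x,a)>0\text{ for some }x\in\Omega_h\text{ and some }a\}.
$$

**Single-stage processes.** We analyze one stage at a time, in the following abstract form. There are $K$ tables, each with one initial record, and a filtration $(\mathcal F_t)$ to which $(X_t,Y_t)$ is adapted. Given $\mathcal F_{t-1}$, the state $X_t\in\Omega$ has a density at most $\rho_+$.

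The action $a_t$ is the first maximizer of $\hat f_{a,t}(X_t)$, where $\hat f_{a,t}$ is the estimate from table $a$ before round $t$. The record $(X_t,Y_t)$ is added to table $a_t$. With $\mathcal G_t=\mathcal F_{t-1}\vee\sigma(X_t)$, we require constants such that

$$
\mathbb E[|Y_t|^q|\mathcal G_t]\le M_q,\qquad \mathbb P(Y_t<-M|\mathcal G_t)\ge p(M)>0\qquad\text{for all }q,M. \tag{2}
$$

Write $m_t=\mathbb E[Y_t|\mathcal G_t]$ and $\xi_t=Y_t-m_t$. Initial records are assigned noise $\xi=0$. Given a dyadic cube $A$ and $\rho_-\in(0,1]$, round $t$ is *eligible* if the density of $X_t$ given $\mathcal F_{t-1}$ is at least $\rho_-$ on $A$.

### The weights and the noise for arbitrary designs

**Theorem 1.** *Let $S$ be compact with diameter at most $R$. For any $n\ge2$ points of $S$, with repetitions allowed,*

$$
\int_S\sum_iw_i^2(x)\,dx\le\frac{C_dR^d}{\ln n}. \tag{3}
$$

*For fixed $S$, the integral is at most $(|S|+o(1))/\ln n$, uniformly over the points. Moreover,*

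$$
\max_i\sum_{j<i}\|x_i-x_j\|^{-d}\le U\quad\Longrightarrow\quad n\ln n\le C_d\,UR^d. \tag{4}
$$

For independent uniform points in a cube, Theorem 1 of [1] gives $\mathbb E\sum_iw_i^2(x)\sim1/\ln n$ at each interior point. By Fatou's lemma, the constant $|S|$ is therefore sharp. Eq. (4) is a form of the known lower bound on Riesz energy [19]. Our proof writes the kernel as a mixture of random partitions, as Wang and Scott [20] did on the sphere.

**Theorem 2.** *Let $S$ be as above and let $(\mathcal G_t)$ be a filtration. At step $t$, suppose that the decision to add a record, and its location in $S$, are $\mathcal G_t$-measurable. Suppose that its label $\xi_t$ is $\mathcal G_{t+1}$-measurable, with $\mathbb E[\xi_t|\mathcal G_t]=0$ and each conditional absolute moment bounded by a constant. Let $E_n$ be the full Hilbert estimate from the first $n$ records, or zero if there are never $n$. Then for $q\ge2$, $\gamma\in(0,1)$, $p>0$ and $k\ge2$,*

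$$
\mathbb E\sup_{n\ge k}\Big(R^{-d}\int_S|E_n|^q-(\ln n)^{\gamma-1}\Big)_+\le \frac{C}{(\ln k)^{p}},
$$

*where $C$ depends only on $d,q,\gamma,p$ and the moment bounds.*

### Exploration and optimality at a single stage

**Theorem 3.** *Consider a single-stage process with either estimator, and fix $A$ and $\rho_-$. Almost surely, if the number of eligible rounds up to $t$ is $t^{1-o(1)}$, then each action is used in $A$ in $t^{1-o(1)}$ of the first $t$ rounds.*

**Theorem 4.** *Consider a single-stage process with the full estimator, whose state densities are at least $\rho_->0$ on $\Omega$. Suppose $m_t-f_{a_t}(X_t)\to0$ almost surely, for fixed continuous functions $f_a$ on $\bar\Omega$. Put $f^*=\max_af_a$. Then almost surely, for every $q$,*

$$
\big\|\max_a\hat f_{a,t}-f^*\big\|_q\to0,\qquad \frac1t\sum_{s\le t}\big(f^*(X_s)-f_{a_s}(X_s)\big)\to0.
$$

The first limit holds along all times, and not only on average. This is what allows stages to be combined.

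### Optimality of the controller

**Theorem 5.** *Assume $C_{\rm Cover}$ and use the full estimator. Almost surely, $\mathrm{Reg}(t)/t\to0$ and $\|\hat V_{h,t}-V_h^*\|_q\to0$ for all $h,q$.*

*In particular, let a time-homogeneous system run without resets, and treat successive blocks of $H$ steps as episodes. The lower limit of the reward per step falls short of the upper limit for any other controller by at most $(\sup r-\inf r)/(\rho_-H)$.*

**Theorem 6.** *Assume $C_{\rm Open}$ and use the local estimator. Almost surely, $\mathrm{Reg}(t)/t\to0$, and $\hat Q_{h,t}(\cdot,a)\to Q^*_h(\cdot,a)$ in $L^q(\Omega_h)$ for all $h,a,q$.*

## Appendix A. Proofs of the theorems

### A.1 Preliminaries

Constants $c,C$ may change from line to line and depend on quantities already fixed. We use Lévy's form of the Borel–Cantelli lemma. For adapted events, the number that have occurred and the sum of their conditional probabilities almost surely either both stay bounded or are asymptotically equivalent.

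*Counting estimates.* In a single-stage process, almost surely, as $T\to\infty$ through powers of two, the records present by round $2T$ satisfy

$$
\max_i|Y_i|\le T^{o(1)},\qquad \#\{i:\|X_i-x\|\le r\}\le T^{o(1)}(1+Tr^d), \tag{A1}
$$

$$
\sum_{\|X_i-x\|\ge r}\frac{1+|Y_i|}{\|X_i-x\|^{d}}\le T^{o(1)}(r^{-d}+T), \tag{A2}
$$

uniformly in $x\in\Omega$ and $r>0$.

The first bound follows from Eq. (2) and Borel–Cantelli. For the second, cover $\Omega$ by a grid of $O(T)$ cubes of volume $1/T$. The number $N$ of visits to one cube satisfies $\mathbb Ee^N\le e^{2(e-1)\rho_+}$, so eventually every cube has at most $3\ln T$ visits. A ball of radius $r$ meets at most $C(1+Tr^d)$ cubes. Summing (A1) over dyadic shells gives (A2).

*Clusters.* A *window of length $\ell$* starts just after a stopping time and ends at the $\ell$-th subsequent eligible round. At its start, choose $N$ disjoint subsets of $A$, called *halos*. In each halo choose $m$ *targets*, which are subsets of volume $v$ and need not be distinct. Suppose each round is *accepted* on an $\mathcal F_t$-measurable event of probability at least $p_0>0$ given $\mathcal G_t$.

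A halo is *filled* if exactly $m$ states enter it during the window, all in eligible and accepted rounds, with the $j$-th state in the $j$-th target.

**Lemma 1.** *Suppose the window surely has at most $2T$ rounds, each halo has volume at most $1/(8\rho_+T)$, $\ell\ge m$, and $N(\ell v)^m\ge1$. Then, conditionally on the past, some halo is filled with probability at least $c(m,p_0,\rho_\pm)>0$.*

*Proof.* Fix a halo and $m$ of the $\ell$ eligible ranks. Eligibility is known before each round. By successive conditioning, the probability of filling the halo at exactly those ranks lies between

$$
(p_0\rho_-v)^m\Big(1-\frac1{8T}\Big)^{2T}\ge\tfrac34(p_0\rho_-v)^m\qquad\text{and}\qquad(\rho_+v)^m.
$$

Likewise, two distinct halos are both filled with probability at most $(\rho_+\ell v)^{2m}$. Let $Z$ count the filled halos and put $\mu=N(\ell v)^m\ge1$. Since $\binom\ell m\ge(\ell/m)^m$, we have $\mathbb EZ\ge c\mu$ and $\mathbb EZ^2\le C(\mu+\mu^2)$. Hence $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge c$. ∎

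### A.2 Arbitrary designs

We prove Theorem 1. The weights are scale invariant, so take $R=1$. Bounded values of $n$ are covered by enlarging $C_d$, since $\sum_iw_i^2\le1$ and $U\ge1$. For large $n$, set

$$
r_0=\Big(\frac{\ln^2n}{n}\Big)^{1/d},\qquad P_i=\sum_{j\ne i}(\|x_i-x_j\|+r_0)^{-d}\ge2^{-d}(n-1).
$$

If $\|x-x_i\|\le r_0$, then $w_i(x)\le(1+P_i\|x-x_i\|^d)^{-1}$. Elsewhere in $S$, use $w_i(x)\le\|x-x_i\|^{-d}/n$. Integrating the squares gives

$$
\int_S\sum_iw_i^2\le\sum_i\frac{V_d}{P_i}+\frac{V_d}{\ln^2n}. \tag{A3}
$$

Tile space by cubes of side $r$, with a uniformly random rotation and shift. Two points at distance $u$ share a cube with probability $g(u/r)$, where $\int g(\|y\|)\,dy=1$. Thus

$$
dV_d\int_0^\infty r^{-d}g(u/r)\,\frac{dr}r=u^{-d}.
$$

Put $r_1=r_0\ln n$, $r_2=1/\ln n$ and $\Lambda=\ln(r_2/r_1)\sim(\ln n)/d$. Uniformly in $u\ge0$,

$$
dV_d\int_{r_1}^{r_2}r^{-d}g(u/r)\frac{dr}r\le\min(u^{-d},V_dr_1^{-d})\le(1+o(1))(u+r_0)^{-d}.
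$$

Let $n_r(i)\ge1$ count the points in the cube of $x_i$. Sum the last inequality over $u=\|x_i-x_j\|$, including $j=i$. Since $r_0^{-d}=o(P_i)$,

$$
dV_d\int_{r_1}^{r_2}\mathbb E\Big[\frac{n_r(i)}{r^d}\Big]\frac{dr}r\le(1+o(1))P_i.
$$

The Cauchy–Schwarz inequality now gives

$$
\frac{V_d}{P_i}\le\frac{1+o(1)}{d\Lambda^2}\int_{r_1}^{r_2}\mathbb E\Big[\frac{r^d}{n_r(i)}\Big]\frac{dr}r.
$$

The sum $\sum_ir^d/n_r(i)$ is the total volume of the occupied cubes. These lie in the closed $\sqrt d\,r_2$-neighborhood $S_n$ of $S$. Therefore

$$
\sum_i\frac{V_d}{P_i}\le(1+o(1))\frac{|S_n|}{\ln n}, \tag{A4}
$$

where the $o(1)$ depends only on $n$ and $d$. Since $|S_n|\le C_d$ and $|S_n|\to|S|$, Eqs. (A3) and (A4) prove both integral bounds.

Finally, the hypothesis of Eq. (4) gives $\sum_iP_i\le2nU$. Hence $n^2\le\sum_iP_i\sum_iP_i^{-1}\le CnU/\ln n$. ∎

### A.3 The noise under adaptive sampling

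*Proof of Theorem 2.* Take $R=1$ and fix $x\in S$. Let $b_t=\|x-x_t\|^{-d}$ if a record is added at step $t$ at location $x_t$, and $b_t=0$ otherwise. Put $B_t^2=\sum_{s\le t}b_s^2$. For $v>0$, define the martingale

$$
N_t^v=\sum_{s\le t}b_s\xi_s\mathbf 1_{\{B_s\le v\}}.
$$

For $u\ge2$, the Burkholder and Hölder inequalities give

$$
\mathbb E\sup_t|N^v_t|^u\le C_uv^{u-2}\,\mathbb E\sum_sb_s^2|\xi_s|^u\mathbf 1_{\{B_s\le v\}}\le C_uv^u.
$$

For $j\ge1$, let $Z_j(x)$ be the maximum of $\sup_t|N_t^v|/v$ over $v=1,2,4,\dots,2^{3j}$. Then $\mathbb EZ_j^u\le C_uj$.

Let $2^j\le n<2^{j+1}$. Remove the balls of radius $2^{-2j/d}$ around the first $2^{j+1}$ records. Their total volume is at most $C2^{-j}$. At every remaining $x$, the value of $B_t$ after $n$ records lies in $[1,2^{3j}]$. Rounding it up to a power of two gives

$$
|E_n(x)|\le2Z_j(x)\Big(\sum_iw_i^2(x)\Big)^{1/2}.
$$

On the removed set, $|E_n|\le\xi^*_j$, the largest absolute label among those records. With $z=j^{\gamma/(2q)}$, Eq. (3) and $\sum_iw_i^2\le1$ yield

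$$
\int_S|E_n|^q\le Cj^{\gamma/2-1}+\Xi_j,\qquad \Xi_j=2^q\int_SZ_j^q\mathbf 1_{\{Z_j>z\}}+C2^{-j}(\xi_j^*)^q.
$$

The bound on the $2q$-th moments gives $\mathbb E(\xi_j^*)^q\le C2^{j/2}$. So for large $u$,

$$
\mathbb E\,\Xi_j\le C_ujz^{q-u}+C2^{-j/2}\le Cj^{-p-1}.
$$

For all but boundedly many $j$, we have $Cj^{\gamma/2-1}\le(\ln n)^{\gamma-1}$. Summing over $j\ge\lfloor\log_2k\rfloor$ completes the proof. ∎

*Consequences for a single stage.* Given bounded functions $f_a$, let $\bar f_{a,t}$ be the estimate from table $a$ with each label replaced by $f_a(X_i)$.

**Lemma 2.** *For either estimator, almost surely, the following hold for all $a$ and $q$.*

*(i) We have $\sup_t\|\hat f_{a,t}\|_q<\infty$, and $|\{\hat f_{a,t}<-M\}|\to0$ for some random integer $M$.*

*(ii) If $a$ is used infinitely often and $m_t-f_{a_t}(X_t)\to0$, then $\|\hat f_{a,t}-\bar f_{a,t}\|_q\to0$.*

*Proof.* If the table stops growing, (i) is immediate. Otherwise we claim that $\|\sum_iw_i\xi_i\|_q\to0$. For the full estimator this follows from Theorem 2.

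For the local estimator, consider the times when $\kappa=2^j$. If a cube $I$ equals $I(x)$ for some $x$, it does so almost everywhere on a child of $I$. The cubes in use at any one time therefore have total volume at most $2^d$.

Let $\zeta_{I,j}$ be the supremum in Theorem 2 for the noise of this table's records in $I$, with $k=2^j$ and $\gamma=1/2$. Cubes of volume at least $16^{-j}$ contribute at most

$$
Cj^{-1/2}+C\sum_{|I|\ge16^{-j}}|I|\,\zeta_{I,j}
$$

to $\int|\sum_iw_i\xi_i|^q$. The sum runs over all dyadic cubes of $O(j)$ sizes. Taking $p=3$, its expectation is $O(j^{-2})$, so it tends to zero almost surely.

Each smaller cube in use contains a record, so these cubes cover measure at most $n16^{-j}=O(1/n)$. There the integrand is at most $n^{o(1)}$, by the moment bounds and Borel–Cantelli. This proves the claim.

The means $m_i$ are bounded, so (i) follows. The denominator in Eq. (1) is at least $d^{-d/2}\kappa\to\infty$. Thus each fixed record has weight tending to zero almost everywhere. Under the hypothesis of (ii), $\sum_iw_i(m_i-f_a(X_i))$ then tends to zero boundedly almost everywhere. ∎

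**Lemma 3.** *Let $\tau$ be a finite stopping time. Let $T$ be an integer and $\Gamma$ a cube of side $r$, both $\mathcal F_\tau$-measurable, with $k=Tr^d\ge2$. Put*

$$
N_{b,t}(x)=\sum_{\tau<i<t,\ a_i=b}\frac{\xi_i}{\|x-X_i\|^d},\qquad D'_{b,t}(x)=\sum_{\tau<i<t,\ a_i=b}\frac1{\|x-X_i\|^d}.
$$

*For $\eta,p>0$, with conditional probability at least $1-C_{\eta,p}(\ln k)^{-p}$,*

$$
\big|\{x\in\Gamma:|N_{b,t}(x)|>\eta(D'_{b,t}(x)+T)\}\big|\le\eta r^d\qquad\text{for all }b\text{ and }t\le T.
$$

*Proof.* We may assume that $k$ is large and fix $b$. Let $\Gamma'$ be the concentric cube of side $3r$.

Take the noise labels of the relevant records in $\Gamma'$, and precede them by $\lceil k\rceil$ artificial records at the center, with label zero. Put $\eta'=\min(\eta,\eta^2/(12V_d))$. Apply Theorem 2 with $q=2$, then the Markov and Chebyshev inequalities. With the stated probability, at every time the resulting estimate has absolute value at most $\eta'$ outside a set of measure $\eta r^d/3$.

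Outside a central ball of volume $\eta r^d/3$, the artificial records add at most $6V_dT/\eta$ to the denominator. So outside these two sets, the records in $\Gamma'$ contribute at most $\eta D'_{b,t}+\eta T/2$ to $|N_{b,t}|$.

For $x\in\Gamma$, the contribution from outside $\Gamma'$ is a martingale with variance at most $CTr^{-d}=CT^2/k$. By Doob's inequality, its maximal absolute value exceeds $\eta T/2$ with probability at most $C/k$. By Fubini's theorem and Markov's inequality, this happens on measure greater than $\eta r^d/3$ with probability at most $C/k$. ∎

### A.4 Exploration

We prove Theorem 3. Fix an action $a$, an integer $M$ and $\varepsilon\in(0,1)$, and put $\delta=\varepsilon/(16K)$. By Lemma 2(i), it suffices to work on the event $|\{\hat f_{a,t}<-M\}|\to0$. We show that, for all large powers of two $T$, table $a$ has more than $T^{1-\varepsilon}$ records in $A$ by round $T$.

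*Clusters of low labels.* Divide $A$ into dyadic *cells*, and each cell into dyadic halos. In each halo choose a dyadic *core* touching its center. Up to constant factors, the three volumes are

$$
T^{-1+4K\delta}=T^{-1+\varepsilon/4},\qquad T^{-1-\delta},\qquad T^{-1-2\delta}.
$$

Use $m=K$ targets, all equal to the core, and accept a round if $Y_t<-M-2$.

From round 1, take $\lfloor T^\delta\rfloor$ consecutive windows of length $\ell=\lfloor T^{1-2\delta}\rfloor$. To ensure that they end by round $2T$, continue the process artificially after round $T$ with uniform states and Gaussian labels. Under the hypothesis of the theorem, this continuation is unused for large $T$.

Suppose at least half of a cell's halos hold no record at the start of a window. For these halos $N(\ell v)^K\ge cT^\delta$, so by Lemma 1 one of them is filled with conditional probability at least $c_1>0$. Hence, in each window, the fraction of cells that either fail this supposition or have such a filled halo has conditional mean at least $c_1$.

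By Azuma's inequality and Borel–Cantelli, the average of these fractions over the windows is eventually at least $c_1/2$. By (A1), the supposition eventually never fails. So a fraction at least $c_1/2$ of all pairs (cell, window) contain an initially empty halo that is filled.

*Regularity of a rarely used table.* Suppose table $a$ has at most $T^{1-\varepsilon}$ records in $A$ by round $T$. Call $z\in A$ *remote* if its distance from every record of that table, up to round $T$, is at least $r_1=T^{(-1+\varepsilon/2)/d}$. The other points of $A$ have measure $O(T^{-\varepsilon/2}+r_1)=o(1)$.

Fix a remote $z$. Its cell contains no record of $a$. The cube $I(z)$ used for table $a$ has diameter at least $r_1$, so it is the same at all points of the cell and has $O(\ln T)$ possible sizes. While $\kappa$ is constant it can only shrink. It therefore changes $O(\ln^2T)$ times.

Between changes, the denominator $D(z)$ is nondecreasing and lies in $[c,2T^2]$. So in all but $O(T^{\delta/2}\ln^3T)$ windows, $I(z)$ is constant and $D(z)$ grows by a factor at most $1+T^{-\delta/2}$.

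Moving $z$ within its cell changes each weight by a factor $1+O(T^{-\varepsilon/(4d)})$. By (A1), throughout the cell and throughout any such window, the estimate for $a$ is within $o(1)$ of its value at $z$ at the start of the window.

All windows but the first start after round $\ell$, when $|\{\hat f_{a,t}<-M\}|=o(1)$. Consequently, for a fraction $1-o(1)$ of all pairs (cell, window), action $a$ is not used in the cell and

$$
\hat f_{a,t}(x)>-M-1\quad\text{throughout the cell and the window.} \tag{A5}
$$

*The contradiction.* For large $T$, one such pair has an initially empty halo that is filled. None of its $K$ visits uses $a$, so two use the same action $b$. Consider the later of these rounds, $t$, and the cube $I(X_t)$ for table $b$.

If that cube lies inside the core, all its labels are below $-M-2$. Otherwise it contains the core, and (A2) gives

$$
\sum_i\frac{Y_i+M+1}{\|X_t-X_i\|^d}\le-cT^{1+2\delta}+T^{1+\delta+o(1)}<0,
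$$

where the sum runs over the records used. In both cases $\hat f_{b,t}(X_t)<-M-1$. By (A5), the choice of $b$ was not greedy. ∎

### A.5 Optimality of the full estimator at one stage

We prove Theorem 4. All rounds are eligible, so Theorem 3 and Lemma 2(ii) apply to every action. The first four steps show that almost surely

$$
\liminf_{t\to\infty}\max_b\bar f_{b,t}(x)\ge f^*(x)\qquad\text{for all }x\in(0,1)^d. \tag{A6}
$$

*Step 1: constants.* Fix an interior point $z_0$. Call the actions maximizing $f_b(z_0)$ *good*, and fix one of them, $a$. Put $s_b=1$ for good actions and $s_b=-1$ for the others. Take any $\Delta>0$ small enough that the others satisfy $f_b(z_0)\le f^*(z_0)-6\Delta$, and set $\theta=f^*(z_0)-3\Delta$.

Let $U_\lambda$ be the open cube centered at $z_0$ with half-side $\lambda r_*$. Choose $r_*$ so that $U_5\subset\Omega$ and $|f_b-f_b(z_0)|\le\Delta/2$ on $U_5$ for all $b$. There is a constant $C_0\ge0$ such that

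$$
\frac{s_b(\mu-\theta)}{\|x-y\|^d}\ge\frac{2\Delta}{\|x-y\|^d}-C_0
\qquad\text{if }x\in U_4,\ y\in\Omega,\ |\mu-f_b(y)|\le\frac\Delta2. \tag{A7}
$$

Indeed, $s_b(\mu-\theta)\ge2\Delta$ when $y\in U_5$, and otherwise $\|x-y\|\ge r_*$. Set

$$
C_1=2C_0+2\Delta+1,\qquad \beta=\rho_-/12,\qquad \eta=\min(\Delta,1/(4K)).
$$

Choose an integer $W$ with

$$
(2\sqrt d)^{-d}\beta\ln W>KC_1/\Delta. \tag{A8}
$$

Accept a round using $a$ if $\xi_t\ge-\Delta$. Accept any other round if $\theta-M'\le Y_t<\theta-\Delta$. For a large fixed $M'$, Cantelli's inequality and Eq. (2) bound the conditional acceptance probability below by some $p_0>0$.

Finally, let $k$ be large, and put

$$
m=(2W)^d(\lceil2\beta k\rceil+K),\qquad \delta=1/(4m).
$$

We write $S_{b,t}(x)=\sum_i(Y_i-\theta)\|x-X_i\|^{-d}$, summed over table $b$ before round $t$. It has the sign of $\hat f_{b,t}(x)-\theta$.

*Step 2: a nucleus appears.* Let $T$ be a power of two. An *anchor* is a record of $a$ in $U_1$, present by round $T$, with label at least $\theta+\Delta$. We also require that no other record of any table at that time lie within sup-distance $T^{-(1+\delta)/d}$ of it.

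Theorem 3 and Lévy's lemma provide $T^{1-o(1)}$ records of $a$ in $U_1$ with $\xi_i\ge-\Delta$. All but finitely many have label at least $\theta+\Delta$. The expected number of pairs of records violating the distance condition is $O(T^{1-\delta})$, so eventually there are at most $T^{1-\delta/2}$. Thus there are eventually at least $T^{1/2}$ anchors.

Around each anchor take the concentric cubic halo of volume $T^{-1-\delta}$. These halos are disjoint. Put $r=T^{-(1+2\delta)/d}$, and divide the concentric cube of half-side $Wr$ into $(2W)^d$ cells of side $r$. Use each cell as a target $\lceil2\beta k\rceil+K$ times.

Lemma 1 applies to the window $(T,2T]$, because $T^{1/2}(Tr^d)^m=1$. By Lévy's lemma, a halo is filled for infinitely many $T$.

Consider the visits to a filled halo, for large $T$. By (A2), records outside it contribute at most $T^{1+\delta+o(1)}$ to $|S_{b,t}(X_t)|$. Each record of $a$ inside it, including the anchor, has label at least $\theta+\Delta$ and contributes at least $cT^{1+2\delta}$. Each record of another action inside it contributes at most $-cT^{1+2\delta}$.

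So $S_{a,t}(X_t)>0$ at every visit, and each other action is used at most once. Every cell therefore receives at least $2\beta k$ records of $a$. Call the records of $a$ in the halo at time $2T$ the *seeds*.

From now on, let $T$ be the first power of two beyond a fixed large $T^*$ for which a halo is filled. Let $z$ be the first such anchor, and put $\tau=2T$, a stopping time. With probability tending to one as $T^*\to\infty$, the eventual estimates used here and below hold at this $T$, and $|m_i-f_{a_i}(X_i)|\le\Delta/2$ for all $i>T$. We use these facts pathwise, without conditioning on them.

*Step 3: exceptional sets.* Put

$$
T_j=2^j\lceil kr^{-d}\rceil,\qquad k_j=T_jr^d.
$$

Then $T_0\ge\tau$ and $k\le k_0\le2k$. Let $B_j$ be the cube centered at $z$ with half-side $r\min(W+j,\lfloor3r_*/r\rfloor)$, divided into cells of side $r$. These cubes lie in $U_4$, and contain $U_1$ for large $j$.

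Let $O(x)=\sum|Y_i-\theta|\,\|x-X_i\|^{-d}$, summed over the records present at time $\tau$ other than the seeds. We claim that

$$
|\{x\in\Gamma:O(x)>T_j\}|\le r^d/4\qquad\text{for every cell }\Gamma\text{ of }B_{j+1}. \tag{A9}
$$

A sum of $n$ such terms with numerators at most $L$ exceeds $u$ only if one term exceeds $u/n$. This happens on measure at most $V_dn^2L/u$. The fewer than $K$ terms inside the halo therefore exceed $T_j/2$ on measure at most $2V_dK^2M'/T_j$, which is at most $r^d/8$ for large $k$.

For the terms outside the halo there are two cases.

- If $2^j\le T^3$, then $B_{j+1}$ lies in the inner half of the halo. There (A2) bounds their sum by $T^{1+\delta+o(1)}<T_j/2$.
- If $2^j>T^3$, their sum exceeds $T_j/2$ on measure at most $T^{2+o(1)}/T_j\le r^d/8$.

This proves (A9).

For $T_j<t\le T_{j+1}$, call $x$ *exceptional* if $O(x)>T_j$, or if $|N_{b,t}(x)|>\eta(D'_{b,t}(x)+T_{j+1})$ for some $b$, in the notation of Lemma 3. The exceptional set is known before round $t$. On the event of Lemma 3, it occupies at most half of $\Gamma$ throughout this block of rounds.

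Count the visits during the block to the nonexceptional part of $\Gamma$. In any round where that part has measure below $r^d/2$, count visits to all of $\Gamma$ instead. Each round then succeeds with conditional probability at least $\rho_-r^d/2$. By the Chernoff bound, the count is at least $3\beta k_j$, except with probability $e^{-ck_j}$.

Take $p=d+2$ in Lemma 3. Given $\mathcal F_\tau$, the probability that the event of Lemma 3 or this count fails, for some $j$ and some cell of $B_{j+1}$, is at most

$$
C\sum_{j\ge0}(W+j+1)^d\Big[(\ln k+j)^{-d-2}+e^{-c2^jk}\Big]. \tag{A10}
$$

The constants do not depend on $k$, so this tends to zero as $k\to\infty$. Outside this event, every cell of $B_{j+1}$ receives at least $3\beta k_j$ nonexceptional visits during $(T_j,T_{j+1}]$.

*Step 4: the nucleus grows.* Call a record *counted* if it is a seed or arrives after $\tau$. Let $D^\circ_{b,t}$ be the kernel sum over the counted records of table $b$ before round $t$. We prove by induction that

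$$
\text{by round }T_j,\text{ each cell of }B_j\text{ has at least }\beta k_j\text{ counted records of good actions.} \tag{A11}
$$

The seeds give the case $j=0$. Assume (A11), and take $x\in B_{j+1}$ and $T_j<t\le T_{j+1}$.

There is a block of $W^d$ cells of $B_j$ with a corner within sup-distance $r$ of $x$. Index its cells from that corner by $\nu\in\{1,\dots,W\}^d$. Cell $\nu$ lies within distance $2\sqrt d\,|\nu|_\infty r$ of $x$, and $\sum_\nu|\nu|_\infty^{-d}\ge\ln W$. Thus

$$
\sum_{b\text{ good}}D^\circ_{b,t}(x)\ge(2\sqrt d)^{-d}\beta T_j\ln W.
$$

By (A8), some good action $b$ satisfies

$$
D^\circ_{b,t}(x)>C_1T_j/\Delta. \tag{A12}
$$

Now let $x$ be nonexceptional. Apply (A7) to the means of the records after $\tau$, of which there are at most $2T_j$. Together with the bounds on the noise, the seed labels and $O(x)$, this gives

$$
s_bS_{b,t}(x)\ge\Delta D^\circ_{b,t}(x)-C_1T_j\qquad\text{for every }b. \tag{A13}
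$$

By (A12) and (A13), some good action has estimate above $\theta$ at $x$. If an action $b$ that is not good is chosen at a nonexceptional $X_t\in B_{j+1}$, its estimate must also exceed $\theta$. Then (A13) forces $D^\circ_{b,t}(X_t)<C_1T_j/\Delta$.

Suppose this happens $n\ge2$ times for one action in one cell during the block. Eq. (4), applied to these $n$ states, gives $n\ln n\le Ck_j$. For large $k$, each action that is not good therefore takes at most $\beta k_j/K$ of the nonexceptional visits. At least $2\beta k_j=\beta k_{j+1}$ go to good actions, which completes the induction.

For large $j$, Eq. (A12) holds throughout $U_1$. Applying (A7) with $\mu=f_b(X_i)$ to the whole of table $b$ gives

$$
\sum_i\frac{f_b(X_i)-\theta}{\|x-X_i\|^d}\ge2C_1T_j-2C_0T_j>0.
$$

Hence $\max_b\bar f_{b,t}>\theta\ge f^*-4\Delta$ on $U_1$ for all large $t$.

This last event does not depend on $k$ or $T^*$. Letting $T^*\to\infty$ and then $k\to\infty$ shows that it has probability one. For each tolerance, countably many cubes $U_1$ with $4\Delta$ below that tolerance cover the interior of $\Omega$. This proves (A6).

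*Step 5: accuracy of the chosen action.* Let $n_b(t)$ and $D_{b,t}$ be the size and kernel sum of table $b$ before round $t$. For $\varepsilon>0$, uniform continuity gives

$$
\frac{|f_b(y)-f_b(x)|-\varepsilon/2}{\|x-y\|^d}\le C_\varepsilon. \tag{A14}
$$

So $|\bar f_{b,s}(x)-f_b(x)|>\varepsilon$ implies $D_{b,s}(x)\le2C_\varepsilon n_b(s)/\varepsilon$. By Eq. (4),

$$
\#\{s<t:\ a_s=b,\ |\bar f_{b,s}(X_s)-f_b(X_s)|>\varepsilon\}=o(n_b(t)). \tag{A15}
$$

*Step 6: overestimation vanishes at all large times.* Put $J_{b,t}(\varepsilon)=\{\bar f_{b,t}>f^*+\varepsilon\}$. Let $\pi_s(x)$ be the greedy action at $x$ in round $s$. Eq. (A15), Lévy's lemma and the lower density bound give

$$
\sum_{s<t}\big|J_{b,s}(\varepsilon)\cap\{\pi_s=b\}\big|=o(n_b(t)). \tag{A16}
$$

Fix $\varepsilon,\alpha>0$. Suppose $|J_{b,t}(\varepsilon)|\ge\alpha$ at a large time $t$, and write $n=n_b(t)\le t$. By (A14), one record raises

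$$
\sum_i\frac{f_b(X_i)-f^*(x)-\varepsilon}{\|x-X_i\|^d}
$$

by at most $C_\varepsilon$. Also $D_{b,s}\ge d^{-d/2}n/2$ for $s\ge t-n/2$. Hence, for a small constant $c=c(\varepsilon)\le1/2$,

$$
J_{b,t}(\varepsilon)\subset J_{b,s}(\varepsilon/2)\qquad\text{for }t-cn\le s<t,
$$

up to finitely many points.

By Lemma 2(ii), outside a set of measure $o(1)$, all actions satisfy $|\hat f_{b',s}-\bar f_{b',s}|\le\varepsilon/8$. Greediness then gives, for each of these $s$,

$$
\sum_{b'}\big|J_{b',s}(\varepsilon/4)\cap\{\pi_s=b'\}\big|\ge\alpha-o(1).
$$

Sum over these $s$. By (A16), the actions with $n_{b'}(t)\le2n$ contribute only $o(n)$. The others have $n_{b'}(s)>n$ throughout the interval. So there are $s\in[t/2,t)$ and $b'$ with

$$
|J_{b',s}(\varepsilon/4)|\ge\frac\alpha{2K},\qquad n_{b'}(s)>n_b(t).
$$

For large $t$ we can repeat this argument $K$ times. The times decrease and the table sizes strictly increase. Since tables never shrink, the $K+1$ actions obtained are distinct, which is impossible. Thus $|J_{b,t}(\varepsilon)|\to0$.

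*Step 7: conclusion.* By (A6) and Step 6, the uniformly bounded functions $\max_b\bar f_{b,t}$ converge to $f^*$ in measure. Lemma 2(ii) gives the first limit of the theorem.

For the second, the bounded gap $f^*(X_t)-f_{a_t}(X_t)$ is at most

$$
\big|f^*-\max_b\hat f_{b,t}\big|(X_t)+\sum_b|\hat f_{b,t}-\bar f_{b,t}|(X_t)+|\bar f_{a_t,t}-f_{a_t}|(X_t).
$$

The first two terms exceed any fixed $\varepsilon$ with conditional probability tending to zero, hence in $o(t)$ of the first $t$ rounds. The third exceeds $\varepsilon$ in $o(t)$ rounds by (A15). ∎

### A.6 The multi-stage controller

*Reduction to one stage.* Fix $h$. Put $X_t=X_{t,h}$, let $Y_t$ be its label, and let $\mathcal F_{t-1}$ contain everything that happens before $X_{t,h}$ is drawn. Then

$$
m_t-Q_h^*(X_t,a_t)=\int(\hat V_{h+1,t}-V^*_{h+1})(y)\,p_h(y|X_t,a_t)\,dy. \tag{A17}
$$

The functions $Q_h^*(\cdot,a)$ are continuous by $C_{\rm Cont}$.

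Suppose that $\sup_t\|\hat V_{h+1,t}\|_q<\infty$ almost surely for every integer $q$. This is trivial for $h=H$. Given $\eta>0$, choose constants $L_q>0$ that bound all these norms simultaneously with probability at least $1-\eta$.

While these bounds hold, so does Eq. (2). The moment bounds follow from $C_{\rm Noise}$ and $C_{\rm Dens}$. For the lower tail, $\hat V_{h+1,t}(X_{t,h+1})\le2\rho_+L_1$ with conditional probability at least $1/2$, independently of the reward.

A failure of the bounds is known before $X_t$ is drawn. From the first failure onward, substitute uniform states and labels equal to $Q_h^*(X_t,a_t)$ plus independent standard Gaussian noise. The result is a single-stage process that agrees with stage $h$ forever with probability at least $1-\eta$. Since $\eta$ is arbitrary, Lemma 2 and Theorems 3 and 4 apply to stage $h$.

In particular, Lemma 2(i) gives $\sup_t\|\hat V_{h,t}\|_q<\infty$. By backward induction, the reduction is valid at every stage, for both estimators.

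*Regret decomposition.* Suppressing the episode index, we have

$$
V_1^*(X_1)-\sum_hR_h=\sum_h\big[V_h^*(X_h)-Q_h^*(X_h,a_h)\big]+\sum_h\big[Q_h^*(X_h,a_h)-R_h-V^*_{h+1}(X_{h+1})\big]. \tag{A18}
$$

The terms of the second sum are martingale differences with bounded variance, so their averages tend to zero almost surely. It remains to control the nonnegative gaps in the first sum.

*Proof of Theorem 5.* Suppose $\|\hat V_{h+1,t}-V^*_{h+1}\|_1\to0$, as is true for $h=H$. Then (A17) tends to zero. Theorem 4, with $f_a=Q_h^*(\cdot,a)$, gives convergence of $\hat V_{h,t}$ and a vanishing average gap at stage $h$. Backward induction and (A18) prove the first assertion.

For the second, write $\operatorname{osc}$ for supremum minus infimum. All transition laws share a uniform component of mass $\rho_-$, so

$$
\operatorname{osc}V_h^*\le\operatorname{osc}r+(1-\rho_-)\operatorname{osc}V^*_{h+1}.
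$$

Hence $\operatorname{osc}V_1^*\le(\operatorname{osc}r)/\rho_-$. By (A18), every controller has limiting reward per step at most $\sup V_1^*/H$. By the first assertion, the Hilbert controller has at least $\inf V_1^*/H$. ∎

*Proof of Theorem 6.* We first show, by forward induction, that at stage $h$ every action is used $t^{1-o(1)}$ times in every nonempty open subset of $\Omega_h$. For $h=1$, such a set contains a dyadic cube on which $p_0$ is bounded away from zero, and Theorem 3 applies.

Now take $y\in\Omega_{h+1}$. Choose $x\in\Omega_h$ and $a$ with $p_h(y|x,a)>0$. By lower semicontinuity, $p_h(\cdot|\cdot,a)$ is bounded away from zero on a product of neighborhoods of $y$ and $x$.

By induction, $a$ is used in that neighborhood of $x$ in $t^{1-o(1)}$ episodes. Each of these episodes is eligible at stage $h+1$ for every dyadic cube in the neighborhood of $y$. Theorem 3 completes the induction, since there are only countably many dyadic cubes.

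Each fixed dyadic cube containing a point $x\in\Omega_h$ therefore eventually holds more than $\sqrt t\ge\kappa$ records of every table $(h,a)$. So the diameter of $I(x)$ tends to zero for almost every $x\in\Omega_h$. With $f_a=Q_h^*(\cdot,a)$, continuity gives $\bar f_{a,t}\to f_a$ boundedly almost everywhere on $\Omega_h$.

We finish by backward induction. Almost surely $X_{t,h}\in\Omega_h$, and transitions from $\Omega_h$ are concentrated on $\Omega_{h+1}$. If $\hat V_{h+1,t}\to V^*_{h+1}$ in $L^1(\Omega_{h+1})$, then (A17) tends to zero. Lemma 2(ii) then gives $\hat Q_{h,t}(\cdot,a)\to Q_h^*(\cdot,a)$ in $L^q(\Omega_h)$ for every $a$, and hence $\hat V_{h,t}\to V_h^*$ there.

The gap at stage $h$ is bounded, and is at most $2\max_a|\hat Q_{h,t}-Q_h^*|(X_{t,h},a)$. It therefore exceeds any fixed $\varepsilon$ with conditional probability tending to zero. By Lévy's lemma its average tends to zero, and (A18) gives $\mathrm{Reg}(t)/t\to0$. ∎
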